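# Submodular Maximization over Hierarchical Budgets: A 1/2 Barrier, and a Matching Algorithm for Separated Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study monotone submodular maximization when a budget is shared along a hierarchy of groups and every group has its own spending cap. The optimal ratio is $1-1/e$ for one budget, and also for a hierarchy of caps on the number of selected elements. We show that a hierarchy of budgets is harder. When the height is unbounded, no algorithm with polynomially many value queries achieves a ratio of $1/2+\epsilon$. Under the Small Set Expansion Hypothesis, the same barrier holds for explicit coverage functions.

We match the barrier on *separated* instances, which include the hard ones. In such an instance, each element either uses the whole budget of a non-leaf group containing it or uses a sufficiently small fraction of that budget. No condition is placed on the budgets of the leaves. For these instances we give a polynomial-time $(1/2-\epsilon)$-approximation in expectation that never exceeds a budget. More precisely, as the separation grows, the optimal ratio at height $D$ is $1/2+\Theta(1/D)$.

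## 1 Introduction

Submodular maximization is a standard model for choosing a valuable set of items with limited resources. When the items come from different groups, a good solution may spend nearly everything on one group. This has motivated fairness constraints that limit the share of each group [CHV18, PKL21]. Li, Xu, Yang and Zhang [LXYZ25] combine bounds on the number of elements per group with a knapsack constraint. They ask how much value can be guaranteed when no constraint may be violated.

In budgeting, the share of a group is usually measured in money, and groups are nested: neighborhoods lie in districts, and districts lie in cities. Such caps have been studied for additive objectives [PKL21, JSTZ21]. For monotone submodular objectives, two special cases are well understood. One budget is a knapsack constraint, and a hierarchy with unit weights is a laminar matroid. In both cases the optimal ratio is $1-1/e$ [NW78, Svi04, CCPV11].

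This paper shows that the common generalization does not admit any constant ratio above $1/2$. It also shows that $1/2$ is attainable, at any height, when weights are separated from the budgets of non-leaf groups.

### 1.1 Problem Definition and Challenges

An instance of *hierarchically budgeted submodular maximization* (HBSM) has a set $E$ of $N$ elements with weights $w_i>0$. It also has a monotone submodular function $f$ with $f(\emptyset)=0$, given by a value oracle.

The groups are the nodes of a rooted tree of height $D$. Each element has a home group, and $E_v$ is the set of elements whose home is $v$ or a descendant of $v$. Each group has a budget $B_v$. The goal is to maximize $f(S)$ subject to
$$w(S\cap E_v)\le B_v\qquad\text{for every group } v .$$
We discard elements that are infeasible on their own, and write $\mathrm{OPT}$ for the optimal value.

**Definition 1.1.** An instance is *$\eta$-separated* if, for every non-leaf group $v$ and every $i\in E_v$, either $w_i=B_v$ or $w_i\le\eta B_v$.

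Thus a district may pool its whole budget for one joint project, or spend it on much smaller ones. Within a leaf, the weights may be any fractions of the leaf's budget.

The difficulty comes from the joint projects. Selecting one blocks an entire subtree. A rounding procedure that sometimes selects it therefore makes the elements of that subtree positively correlated, which is harmful for a submodular objective. Pipage rounding works by avoiding such correlations, but here the constraints force them. They can arise at every level, so a fixed loss per level would give no constant ratio.

### 1.2 Our Techniques and Results

The first technique is a *cover-or-block recursion*. Each large element covers some value and blocks an equal amount. A hidden optimal solution covers exactly what it blocks, while an algorithm cannot align the two effects. Over many levels, each unit of value is then about as likely to be blocked as to be covered.

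**Theorem 1.2.** Fix $D\ge2$ and $\epsilon,\eta>0$. Any randomized algorithm with expected ratio at least
$$\frac12+\frac{10}{D+19}+\epsilon$$
on $\eta$-separated HBSM instances of height at most $D$ needs $\exp(\Omega(N^{2/D}))$ value queries.

**Theorem 1.3.** Assume the Small Set Expansion Hypothesis. For all $\epsilon,\eta>0$ there is a constant $D$ such that a $(1/2+\epsilon)$-approximation is NP-hard on $\eta$-separated instances of height $D$, even when $f$ is an explicit coverage function.

The second technique is a *head-start path*. In continuous greedy, the whole solution grows on one clock. We instead let each subtree be opened at a random time, with its own clock already advanced. The head start compensates for the probability that the subtree remains closed. The recursion leaves a time horizon above $\ln2$ at every height, which gives a ratio above $1-e^{-\ln 2}=1/2$.

**Theorem 1.4.** For every $\epsilon>0$ there are $\eta=\Omega(\epsilon^8)$ and a randomized algorithm with the following guarantee. On every $\eta$-separated HBSM instance of height $D$, it returns a set $S$ that satisfies all budgets and has
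$$\mathbb E f(S)\ge\Big(\frac12+\frac1{8D+210}-\epsilon\Big)\mathrm{OPT}.$$
Its running time is polynomial, with exponent $O(\epsilon^{-2})$ independent of $D$.

For separated instances, in the limit $\eta\to0$, the optimal ratio is therefore $1/2+\Theta(1/D)$ at height $D$ and exactly $1/2$ at unbounded height. The hardness results apply to general HBSM. We do not prove that $1/2$ is attainable without separation, and we do not treat lower bounds on spending.

### 1.3 Other Related Works

Chekuri and Kumar [CK04] and Farbstein and Levin [FL17] give constant ratios for coverage with one level of group budgets. A ratio of $1-1/e-\epsilon$ is known for a matroid with constantly many knapsacks [CVZ10] and for the multiple knapsack problem [FKNRS20].

Hierarchical budgets are the case of unsplittable flow on a tree in which all requests run to the root. Constant-factor methods for such packing problems appear in [CEK09, CVZ14]. To our knowledge, the strongest published hardness for HBSM is the $1-1/e$ inherited from a cardinality constraint [NW78, Fei98]. Stronger hardness is known for constraints that are not closed under taking subsets, such as perfect matchings [CRSVZ26].

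Several ingredients come from earlier work.

- The oracle bound uses Vondrák's smoothing lemma [Von13].
- Recursive hard instances and top-down rounding on trees are familiar from the group Steiner problem [HK03, GKR00].
- Exponentially weighted gradients appear in non-oblivious search [FW14], and are combined with gradient ascent in [ZDCHY22].
- At the leaves we use the weighted pipage rounding of [LXYZ25], which builds on [AS04, GKPS06].

### 1.4 Roadmap

Section 2 states the tools. Section 3 presents the cover-or-block recursion and proves Theorems 1.2 and 1.3. Section 4 presents head-start paths and proves Theorem 1.4. Section 5 concludes.

## 2 Preliminaries

Write $f(X\mid Z)=f(X\cup Z)-f(Z)$. For $d\in\mathbb R_{\ge0}^E$, let $R(d)$ contain each element $i$ independently with probability $1-e^{-d_i}$. Let $\nabla(d,Z)$ be the vector with entries $\mathbb E f(i\mid Z\cup R(d))$. Direct differentiation and submodularity give
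$$\frac{d}{dt}\,\mathbb E f(R(td)\mid Z)=\langle\nabla(td,Z),d\rangle,\qquad \mathbb E f(X\mid Z\cup R(d))\le\langle\nabla(d,Z),\mathbf 1_X\rangle. \tag{1}$$

The multilinear extension of a set function is its expected value when each element $i$ is sampled independently with probability $x_i$.

**Lemma 2.1 (Weighted pipage rounding [LXYZ25]).** Given $x\in[0,1]^E$, one can sample in polynomial time a set $X$ such that:

- $\Pr[i\in X]=x_i$ for all $i$;
- $w(X)\le\langle w,x\rangle+\max\{w_i:x_i>0\}$;
- for every monotone submodular $g$, the value $\mathbb E g(X)$ is at least the multilinear extension of $g$ at $x$.

This is the procedure of [LXYZ25, Section 4], with its last fractional coordinate rounded independently.

Call a differentiable function on a cube *diminishing* if its partial derivatives are nonnegative and nonincreasing in every coordinate.

**Lemma 2.2 (Smoothing [Von13]).** Let $F$ be the multilinear extension of a monotone submodular function that is invariant under a permutation group, with $F(\mathbf 0)=0$ and $F(\mathbf 1)=1$. Let $\bar x$ be the average of $x$ under the group. For every $\delta>0$ there are $\gamma>0$ and a diminishing function $\hat F$ with values in $[0,1]$ such that:

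- $\hat F(\mathbf 0)=0$ and $|\hat F-F|\le\delta$;
- $\hat F(x)=\hat F(\bar x)$ whenever $\|x-\bar x\|_\infty\le\gamma$.

The normalization of $\hat F$ is an affine rescaling of the function in [Von13].

**Lemma 2.3 (Composition).** If $\Phi$ is diminishing and $g_1,\dots,g_k:2^E\to[0,1]$ are monotone submodular, then so is $\Phi(g_1,\dots,g_k)$.

*Proof.* Monotonicity is clear. Let $S\subseteq S'$ have value vectors $y\le y'$. Adding an element increases them by vectors $d\ge d'\ge0$. Then
$$\Phi(y+d)-\Phi(y)\ \ge\ \Phi(y+d')-\Phi(y)\ \ge\ \Phi(y'+d')-\Phi(y').\qquad\square$$

**Lemma 2.4 (Online gradient ascent [Zin03]).** Let $\mathcal P$ be a polytope of diameter at most $\Delta$. Let $\pi_1,\dots,\pi_J$ be adaptively chosen vectors of norm at most $\Lambda$. Projected gradient ascent chooses $z_j\in\mathcal P$ before seeing $\pi_j$, and guarantees
$$\sum_{j}\langle\pi_j,z^*-z_j\rangle\le\Delta\Lambda\sqrt J\qquad\text{for all }z^*\in\mathcal P .$$

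In a regular graph, the *expansion* of a vertex set $A$ is the probability that a random neighbor of a random vertex of $A$ lies outside $A$.

**Small Set Expansion Hypothesis [RS10].** For every $\xi>0$ there is $\delta\in(0,1/2]$ such that it is NP-hard to distinguish the following two cases for a regular $n$-vertex graph:

- *Yes:* some set of $\delta n$ vertices has expansion at most $\xi$.
- *No:* every set of $\delta n$ vertices has expansion at least $1-\xi$.

## 3 The Cover-or-Block Recursion

This section proves Theorems 1.2 and 1.3. Both use the same hierarchy.

### 3.1 The Hierarchy

Fix positive integers $n$ and $k_1,\dots,k_d\le n$. We build the hierarchy in stages.

Stage $0$ is one group with budget $b_0=1$ and one element of weight $1$.

For $h\ge1$, set
$$a_h=2n\,b_{h-1},\qquad b_h=\big(k_h+\tfrac12\big)a_h .$$
The root of stage $h$ has budget $b_h$ and $n$ children. Each child has budget $a_h$ and is home to one element of weight $a_h$, its *blocker*. Below each child hangs a copy of stage $h-1$.

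Stage $d$ has height $2d$ and $\Theta(n^d)$ elements. It is $\eta$-separated when all $k_h\ge1/\eta$.

**Lemma 3.1.** A set is feasible in stage $h$ if and only if it satisfies three conditions:

- it contains at most $k_h$ of the $n$ top blockers;
- it contains nothing below a selected blocker;
- it is feasible in every copy of stage $h-1$.

*Proof.* The budgets imply the three conditions. Conversely, feasible sets in the copies weigh at most $n\,b_{h-1}=a_h/2$ in total, so they fit together with $k_h$ blockers. $\square$

### 3.2 The Value-Oracle Bound

**Intuition.** Suppose that a copy of the previous stage yields value $\alpha$. Selecting a small fraction $x$ of the blockers destroys about $\alpha x$ of value. If these blockers cover a random $x$ fraction of the value, they gain about $(1-\alpha)x$. The net effect is negative when $\alpha>1/2$. We move a small part of the objective onto the blockers themselves, so that avoiding them is also costly.

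Let $d=\lfloor D/2\rfloor$, and define
$$\beta_0=\tfrac12,\qquad \beta_h=\beta_{h-1}-\tfrac15\beta_{h-1}^2,\qquad K_h=\lceil1/\beta_{h-1}\rceil,\qquad \nu_h=\frac1{K_h^2+1}.$$
Since $1/\beta_h\ge1/\beta_{h-1}+1/5$, we have
$$\beta_d\le\frac5{d+10}\le\frac{10}{D+19}.$$
Since $\beta_{h-1}\le1/2$, we have $K_h\le 3/(2\beta_{h-1})$ and $K_h^2+1\le 5/(2\beta_{h-1}^2)$. Hence
$$\nu_h/2\ge\beta_{h-1}^2/5. \tag{2}$$

Take $n$ divisible by every $K_h$, and set $k_h=n/K_h$. For $x,y\in[0,1]^{K_h}$, let
$$F_h(x,y)=\frac1{K_h}\sum_{k=1}^{K_h}\big[1-(1-x_k)(1-y_k)\big].$$
This is the multilinear extension of a coverage function. It is invariant under simultaneous permutations of $x$ and $y$. Let $\hat F_h$ be given by Lemma 2.2 for a small $\delta>0$.

**The objective.** In stage $0$, let $f_0(S)=|S|$. In each copy of stage $h$, independently split the $n$ children at random into $K_h$ classes of equal size. For a set $S$:

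- let $x_k$ be the fraction of class $k$ whose blocker is in $S$;
- let $y_k$ be the average of $f_{h-1}$ over the copies below class $k$.

Define
$$f_h(S)=(1-\nu_h)\,\hat F_h(x,y)+\nu_h\min\Big\{1,\sum_kx_k\Big\}.$$
By Lemma 2.3 and induction, $f_h$ is monotone submodular, takes values in $[0,1]$, and vanishes on $\emptyset$.

We compare it with a function that does not depend on the classes. Let $\bar f_0=f_0$ and
$$\bar f_h(S)=(1-\nu_h)\,\hat F_h(\bar x\mathbf 1,\bar y\mathbf 1)+\nu_h\min\{1,K_h\bar x\}.$$
Here $\bar x$ is the fraction of all $n$ top blockers in $S$, and $\bar y$ is the average of $\bar f_{h-1}$ over all $n$ copies.

**Lemma 3.2 (Hidden solution).** Stage $h$ has a feasible set with $f_h\ge1-h\delta$.

*Proof.* Select the blockers of the first class, and use the inductive solution below every other child. This is feasible by Lemma 3.1. It gives $x_1=1$, and $y_k\ge1-(h-1)\delta$ for $k\ne1$. Thus $F_h(x,y)\ge1-(h-1)\delta$, and smoothing loses at most $\delta$. $\square$

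**Lemma 3.3 (Visible solutions).** Every feasible set in stage $h$ has $\bar f_h\le\frac12+\beta_h+h\delta$.

*Proof.* The case $h=0$ is immediate. For the inductive step, write $K=K_h$, $\nu=\nu_h$, $\beta=\beta_{h-1}$ and $\alpha=\frac12+\beta\le1$. Lemma 3.1 and the inductive hypothesis give
$$\bar x\le1/K,\qquad \bar y\le(1-\bar x)\alpha+(h-1)\delta .$$
Using $\beta\ge1/K$ and $\alpha\bar x\le 1/K$, we obtain
$$F_h(\bar x\mathbf 1,\bar y\mathbf 1)-(h-1)\delta\ \le\ \bar x+(1-\bar x)^2\alpha\ =\ \alpha-2\beta\bar x+\alpha\bar x^2\ \le\ \alpha-\frac{\bar x}K .$$
The choice of $\nu$ gives $(1-\nu)/K=\nu K$. Therefore
$$\bar f_h\le(1-\nu)\Big(\alpha-\frac{\bar x}K\Big)+\nu K\bar x+h\delta=(1-\nu)\alpha+h\delta .$$
By (2), $(1-\nu)\alpha\le\alpha-\nu/2\le\frac12+\beta_h$. $\square$

**Lemma 3.4 (Indistinguishability).** For every fixed set $S$, feasible or not, $\Pr[f_d(S)\ne\bar f_d(S)]\le e^{-\Omega(n)}$.

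*Proof.* Fix a copy of stage $h$. Its $n$ blocker indicators and its $n$ values of $\bar f_{h-1}$ are deterministic numbers in $[0,1]$. By Hoeffding's inequality for sampling without replacement, all their class averages are within $\gamma$ of the overall averages, except with probability $e^{-\Omega(n)}$.

There are polynomially many copies, so this holds in all of them with probability $1-e^{-\Omega(n)}$. On that event, Lemma 2.2 and induction on $h$ give $f_h=\bar f_h$ in every copy. $\square$

*Proof of Theorem 1.2.* Fix the random bits of an algorithm and run it with the oracle $\bar f_d$. This determines its queries and its feasible output, independently of the classes.

Suppose it makes at most $e^{\kappa n}$ queries, for a sufficiently small constant $\kappa>0$. By Lemma 3.4, with probability $1-o(1)$ the functions $f_d$ and $\bar f_d$ agree on these queries and on the output. The run with oracle $f_d$ is then the same.

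By Lemma 3.3, the expected value is at most $\frac12+\beta_d+d\delta+o(1)$. By averaging, this also holds for some fixed choice of classes. Lemma 3.2 gives $\mathrm{OPT}\ge1-d\delta$. Take $\delta$ small and $n$ large, and note that $n=\Omega(N^{2/D})$. $\square$

### 3.3 Explicit Coverage Functions

Here a non-expanding set plays the role of the hidden class.

*Proof of Theorem 1.3.* Choose a large constant $C$, and then $\xi\ll1/C$. Let $\delta$ and a regular graph on $[n]$ be given by the hypothesis. Use the hierarchy with $k_h=\delta n$ and $d=\lceil C/\delta\rceil$, identifying the children in each copy with the vertices.

Let $f_0=0$. In stage $h$, let $x_j$ be the fraction of neighbors of $j$ whose blocker is selected. Let $y_j$ be the value of $f_{h-1}$ below $j$. Set
$$f_h=\frac1n\sum_{j=1}^n\big[1-(1-x_j)(1-y_j)\big].$$

This is a coverage function of polynomial size. Its points are the sequences of directed edges $(j_d,j'_d),\dots,(j_1,j'_1)$, all of equal weight. For each $h$, such a point is covered by the blocker of $j'_h$ in the copy of stage $h$ reached through $j_d,\dots,j_{h+1}$.

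Let $\alpha_h\in[0,1]$ be the optimum in stage $h$.

*Yes case.* Select the blockers of the non-expanding set, and use optimal solutions below the other children. Then
$$\alpha_h\ge\delta(1-\xi)+(1-\delta)\alpha_{h-1},$$
so $\alpha_d\ge(1-\xi)(1-e^{-C})$.

*No case.* Let $A$ be the set of children whose blocker is selected. Put $s=|A|/n\le\delta$ and $\iota=\frac1n\sum_{j\in A}x_j$. The quantity $\iota$ only grows if $A$ is enlarged to size $\delta n$, so $\iota\le\xi\delta$. Regularity gives $\frac1n\sum_jx_j=s$. With $\alpha=\alpha_{h-1}$,
$$f_h\ \le\ \iota+(1-s)\alpha+(1-\alpha)(s-\iota)\ \le\ \alpha+s(1-2\alpha)+\xi\delta .$$
Since $s\le1/2$, this is at most $\max\{\alpha,\frac12\}+\xi\delta$. Hence $\alpha_d\le\frac12+\xi(C+1)$.

The ratio between the two bounds is below $1/2+\epsilon$ for suitable $C$ and $\xi$. $\square$

## 4 Head-Start Paths

This section proves Theorem 1.4. Fix $0<\epsilon\le1/4$, and put $\zeta=\epsilon^4/100$ and $\eta=\zeta^2$. We lose $5\epsilon$ in the ratio, and the theorem follows by rescaling $\epsilon$.

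### 4.1 The Relaxation

**Lemma 4.1 (Normal form).** After increasing the height by at most one, we may assume the following.

- (a) Budgets do not increase from a group to its children.
- (b) Every element whose home is a non-leaf group $v$ has weight $B_v$.
- (c) If a non-root group is the home of an element, its budget is at most $\zeta$ times its parent's budget.

*Proof.* Replace each budget by the smallest budget on its path to the root. This preserves feasibility and separation.

If an element's weight equals the budget of a non-leaf group containing it, move the element to the highest such group. A feasible set containing the element has nothing else in that group, so feasibility is unchanged. Separation at the parent gives (c).

Now consider any other element $i$, with home $v$. Suppose that $v$ is a non-leaf, or a leaf whose budget exceeds $\zeta$ times its parent's budget. Separation then gives $w_i\le\zeta B_v$. Move $i$ to a new child of $v$ with budget $w_i$. $\square$

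A *pattern* of a leaf $v$ is a set $L\subseteq E_v$ with $|L|\le\lceil\epsilon^{-2}\rceil$ and $r_L:=B_v-w(L)\ge0$. Its possible fractional completions are
$$\mathcal X_L=\big\{x\in[0,1]^{E_v}:\ \langle w,x\rangle\le(1-\epsilon)r_L,\ \ x_i=0\text{ if }w_i>\epsilon r_L\big\}.$$

Think of constructing a solution from the root down. A non-leaf group that is *reached* either selects one of its own elements or is *opened*, in which case all its children are reached.

**Definition 4.2 (Hierarchical polytope).** The polytope $\mathcal P$ has nonnegative variables subject to the following constraints.

- Each group has a variable $\lambda_v$, and $\lambda_{\rm root}=1$.
- A non-leaf $v$ has a variable $z_v$, and a variable $z_i$ for each of its own elements. They satisfy $z_v+\sum_iz_i=\lambda_v$. Each child $u$ has $\lambda_u=z_v$.
- A leaf $v$ has variables $z_L$ and $y_L\in z_L\mathcal X_L$ for each pattern, with $\sum_Lz_L=\lambda_v$.
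- For every non-leaf $v$, the fractional weight strictly below $v$ is at most $z_vB_v$. Fractional weight is the sum of the terms $w_iz_i$ and $w(L)z_L+\langle w,y_L\rangle$.

For $z\in\mathcal P$, define the conditional values
$$p_i=z_i/\lambda_v,\qquad p_v=z_v/\lambda_v,\qquad p_L=z_L/\lambda_v,\qquad x_L=y_L/z_L .$$
If $\lambda_v=0$, set $p_v=1$ at a non-leaf and $p_\emptyset=1$ at a leaf, with all other probabilities zero. If $z_L=0$, set $x_L=0$.

Let $z^v$ be the vector on the subtree of $v$ that these conditional values generate from $\lambda_v=1$. In particular, $z^{\rm root}=z$.

**Lemma 4.3 (Structured solution).** There is a feasible set $O$ with $f(O)\ge(1-\epsilon)\mathrm{OPT}$ whose part in each leaf is a disjoint union $L\cup Q$. Here $L$ is a pattern and $(1-\epsilon)\mathbf 1_Q\in\mathcal X_L$.

*Proof.* Order an optimal solution, and charge each element its marginal value with respect to its predecessors. By submodularity, deleting elements loses at most their total charge.

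In each leaf, let $L$ contain the $\lceil\epsilon^{-2}\rceil$ selected elements of largest charge, or all selected elements if there are fewer. At most $1/\epsilon$ of the others weigh more than $\epsilon r_L$. Each of these has at most an $\epsilon^2$ fraction of the leaf's charge. Delete them. $\square$

Let $z^\circ$ be the $0/1$ vector describing $O$. It has $z_L=1$ and $y_L=\mathbf 1_Q$ at the reached leaves, and zeros at all groups that are not reached. Multiplying its $y$-coordinates by $1-\epsilon$ gives a point $z^*\in\mathcal P$.

### 4.2 Paths and Certificates

**Algorithmic Intuition.** Given $z$, we construct a random set $R(s)$ depending on a time $s$. We also construct a linear function that upper bounds the marginal value of $O$ over $R(s)$. Evaluated at $z$, this function equals the growth rate of $\mathbb E f(R(s))$. If $z$ scores as well as $z^*$, the usual continuous greedy inequality follows. Online gradient ascent will find such a point.

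Let $H\le D+1$ be the height after normalization. A group $v$ at depth $H-j$ receives the *horizon*
$$c_v=\ln2+t_j,\qquad t_j=\frac1{4j+100}.$$

For $b>0$, let $T_b$ be a random variable with density $e^{t-b}/(1-e^{-b})$ on $[0,b]$.

**Lemma 4.4 (Head start).** Let $G$ be continuously differentiable on $[0,c']$ with $G(0)=0$.

(a) For $0<b\le c'$, we have $\mathbb E[G(T_b)+G'(T_b)]=G(b)/(1-e^{-b})$.

(b) For $0\le\tau\le U<c'$, put
$$b=c'-U+\tau,\qquad m=\frac{1-e^{-\tau}}{1-e^{-b}}. \tag{3}$$
Then $m\in[0,1]$ increases with $\tau$, and
$$\frac d{d\tau}\big(mG(b)\big)=mG'(b)+(1-m)\,\mathbb E[G(T_b)+G'(T_b)].$$

*Proof.* For (a), integrate the derivative of $e^{t-b}G(t)$. For (b), compute
$$\frac{dm}{d\tau}=\frac{e^{-\tau}-e^{-b}}{(1-e^{-b})^2}=\frac{1-m}{1-e^{-b}},$$
and apply (a). $\square$

The next lemma shows that a group has enough probability both to open and to select its own elements. This is where $\ln2$ arises.

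**Lemma 4.5 (Probability budget).** Let $c$ be the horizon of a non-leaf group and $c'$ the horizon of its children. For every $U\ge 0$,
$$(c-U)+\frac{1-e^{-U}}{1-e^{-c'}}\le1 .$$

*Proof.* Put $\alpha=1-e^{-c'}$. The left side is largest when $e^{-U}=\alpha$. So it suffices to show that
$$c\le\phi(c'):=2-\frac1\alpha-\ln\alpha .$$

We have $\phi(\ln2)=\ln2$ and $\phi'(x)=(e^x-1)^{-2}$. The function $\phi'$ is convex, and its tangent at $\ln 2$ gives $\phi'(\ln2+t)\ge1-4t$. Thus
$$\phi(\ln2+t_j)\ge\ln2+t_j-2t_j^2 .$$
Finally, $t_j-t_{j+1}=4t_jt_{j+1}\ge2t_j^2$. $\square$

**Lemma 4.6 (Certified paths).** Fix $z\in\mathcal P$. For every group $v$ there are random sets $R_v(s)\subseteq E_v$, for $0\le s\le c_v$, whose laws are smooth in $s$ and satisfy $R_v(0)=\emptyset$. For every $Z\subseteq E\setminus E_v$ there is also a nonnegative vector $\pi_v(s,Z)$, indexed by the variables of the subtree, with the following properties.

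- (a) *Upper bound.* If $O$ reaches $v$, then
$$\langle\pi_v(s,Z),z^\circ\rangle\ge\mathbb E f(O\cap E_v\mid Z\cup R_v(s)).$$
- (b) *Growth.*
$$\langle\pi_v(s,Z),z^v\rangle=\frac d{ds}\,\mathbb E f(R_v(s)\mid Z).$$
- (c) *Sampling.* An unbiased estimate of $\pi_v(s,Z)$, with entries in $[0,2f(E)]$, can be sampled in polynomial time.

*Proof.* We use induction from the leaves.

**Leaves.** Put $\bar x=\sum_Lp_Lx_L$. Define $b$ and $m$ by (3) with $(c',U,\tau)=(1,c_v,s)$. Let
$$R_v(s)=\begin{cases}L\cup R(x_L)&\text{with probability }s\,p_L,\text{ for each pattern }L,\\ R(b\bar x)&\text{with probability }m/e,\\ \emptyset&\text{otherwise.}\end{cases}$$
Since $c_v\le\ln2+0.01$, the first two cases have total probability at most
$$c_v+\frac{1-e^{-c_v}}{e-1}<0.998 .$$

Write $G_L(t)=\mathbb E f(R(tx_L)\mid Z\cup L)$ and $G(t)=\mathbb E f(R(t\bar x)\mid Z)$. The coefficient of $z_L$ in $\pi_v(s,Z)$ is
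$$f(L\mid Z)+\Big(1-\frac1e\Big)\mathbb E G_L(T_1)+\frac{1-m}e\,\mathbb E G(T_b).$$
The coefficient vector of $y_L$ is
$$\Big(1-\frac1e\Big)\mathbb E\nabla(T_1x_L,Z\cup L)+\frac me\nabla(b\bar x,Z)+\frac{1-m}e\,\mathbb E\nabla(T_b\bar x,Z).$$
The coefficient of $\lambda_v$ is zero.

Evaluate this vector at $z^v$. By (1) and Lemma 4.4, the result is
$$\sum_Lp_L\big[f(L\mid Z)+G_L(1)\big]+\frac1e\,\frac d{ds}\big(mG(b)\big).$$
This proves (b).

For (a), write $O\cap E_v=L\cup Q$. By submodularity we may drop the conditioning on $R_v(s)$ except in its second case. Splitting off the value of $L$ then gives
$$\begin{aligned}\mathbb E f(L\cup Q\mid Z\cup R_v(s))\le{}& f(L\mid Z)+\Big(1-\frac1e\Big)f(Q\mid Z\cup L)\\&+\frac me\,\mathbb E f(Q\mid Z\cup R(b\bar x))+\frac{1-m}e\,f(Q\mid Z).\end{aligned}$$
For every $t$, monotonicity and (1) give
$$f(Q\mid Z\cup L)\le G_L(t)+\langle\nabla(tx_L,Z\cup L),\mathbf 1_Q\rangle,$$
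$$f(Q\mid Z)\le G(t)+\langle\nabla(t\bar x,Z),\mathbf 1_Q\rangle .$$
Use these with $t=T_1$ and $t=T_b$, respectively, and apply (1) to the remaining term. The resulting bound is $\langle\pi_v(s,Z),z^\circ\rangle$.

**Non-leaves.** Let $c'$ be the children's horizon. Let $R^+(t)$ be the union of independent sets $R_u(t)$ over the children $u$. Put
$$G(t)=\mathbb E f(R^+(t)\mid Z).$$
Let $\pi^+(t)$ be the concatenation, over the children, of the vectors
$$\mathbb E\,\pi_u\big(t,\ Z\cup(R^+(t)\setminus E_u)\big).$$
Let $z^+$ be the concatenation of the vectors $z^u$.

The product rule and the inductive property (b) give
$$\langle\pi^+(t),z^+\rangle=G'(t). \tag{4}$$
If $O$ opens $v$, then subadditivity of marginals and the inductive property (a) give
$$\langle\pi^+(t),z^\circ\rangle\ge\mathbb E f(O\cap E_v\mid Z\cup R^+(t))\ge f(O\cap E_v\mid Z)-G(t). \tag{5}$$

Define $b$ and $m$ by (3) with $U=p_vc_v<c'$ and $\tau=p_vs$. Let
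$$R_v(s)=\begin{cases}\{i\}&\text{with probability }s\,p_i,\text{ for each own element }i,\\ R^+(b)&\text{with probability }m,\\ \emptyset&\text{otherwise.}\end{cases}$$
The first two probabilities increase with $s$. At $s=c_v$ their total is at most one, by Lemma 4.5.

Define $\pi_v(s,Z)$ as follows.

- The coefficient of $z_i$ is $f(i\mid Z)$.
- The coefficient of $z_v$ is $(1-m)\,\mathbb E G(T_b)$, and that of $\lambda_v$ is zero.
- On the children's variables, it equals $m\,\pi^+(b)+(1-m)\,\mathbb E\pi^+(T_b)$.

The children's part of $z^v$ is $p_vz^+$. By (4) and Lemma 4.4,
$$\begin{aligned}\langle\pi_v(s,Z),z^v\rangle&=\sum_ip_if(i\mid Z)+p_v\Big(mG'(b)+(1-m)\,\mathbb E[G(T_b)+G'(T_b)]\Big)\\&=\frac d{ds}\Big(s\sum_ip_if(i\mid Z)+mG(b)\Big).\end{aligned}$$
This proves (b).

If $O$ selects an own element of $v$, property (a) follows directly from submodularity. Otherwise $O$ opens $v$, and
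$$\mathbb E f(O\cap E_v\mid Z\cup R_v(s))\le m\,\mathbb E f(O\cap E_v\mid Z\cup R^+(b))+(1-m)f(O\cap E_v\mid Z).$$
Bound the first term by (5) at $t=b$, and the second by (5) at $t=T_b$. This proves (a).

**Sampling.** At a leaf, replace each expectation by one sample.

At a non-leaf, set $t=b$ with probability $m$, and draw $t=T_b$ otherwise. Sample $R^+(t)$, and make one recursive call for each child. Estimate the coefficient of $z_v$ by $0$ in the first case and by $f(R^+(t)\mid Z)$ in the second.

Each group is called once, and each random set is sampled by one traversal of its subtree. This proves (c). $\square$

### 4.3 Finding the Fractional Solution

Let $c$ be the root's horizon and $\rho=1-e^{-c}$. With $t=1/(4H+100)$ and $H\le D+1$,
$$\rho=1-\tfrac12e^{-t}\ \ge\ \frac12+\frac t{2(1+t)}\ \ge\ \frac12+\frac1{8D+210}. \tag{6}$$
For $z\in\mathcal P$, write $\Gamma_z(s)=\mathbb E f(R_{\rm root}(s))$.

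**Lemma 4.7.** In polynomial time one can sample $z\in\mathcal P$ with $\mathbb E\,\Gamma_z(c)\ge(\rho-3\epsilon)\mathrm{OPT}$.

*Proof.* Fix $z$, and write $\pi(s)=\pi_{\rm root}(s,\emptyset)$. By Lemma 4.6(a) and monotonicity,
$$\Gamma_z(s)+\langle\pi(s),z^\circ\rangle\ge f(O).$$
Since $\pi(s)\ge0$ and $z^*\ge(1-\epsilon)z^\circ$, it follows that
$$\Gamma_z(s)+\langle\pi(s),z^*\rangle\ge(1-\epsilon)^2\mathrm{OPT}.$$
By Lemma 4.6(b),
$$\Gamma_z'(s)+\Gamma_z(s)\ge(1-\epsilon)^2\mathrm{OPT}-\langle\pi(s),z^*-z\rangle .$$
Multiply by $e^{s-c}$ and integrate over $[0,c]$. With $\bar\pi(z)=\rho\,\mathbb E\pi(T_c)$, we get
$$\Gamma_z(c)\ge\rho(1-\epsilon)^2\mathrm{OPT}-\langle\bar\pi(z),z^*-z\rangle. \tag{7}$$

Run online gradient ascent on $\mathcal P$. In round $j$, use a fresh unbiased estimate of $\bar\pi(z_j)$.

Let $M$ be the number of variables, which is polynomial with exponent $O(\epsilon^{-2})$. The diameter of $\mathcal P$ is at most $\sqrt M$. Each estimate has norm at most $2N\sqrt M\max_if(\{i\})$, and $\max_if(\{i\})\le\mathrm{OPT}$.

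After $J=\lceil(2NM/\epsilon)^2\rceil$ rounds, Lemma 2.4 bounds the expected average of the last term in (7) by $\epsilon\,\mathrm{OPT}$. Return a uniformly random iterate. $\square$

### 4.4 Rounding within All Budgets

At the end of a path, the children's time equals their horizon, because $\tau=U$ gives $b=c'$ in (3). The final random set is therefore simple to generate. It remains to enforce the budgets above each selected element.

> **Algorithm 1: Rounding**
>
> **Input:** a point $z\in\mathcal P$. Initially only the root is reached, and all bundles $X_v$ are empty.
>
> 1. Process the groups by nonincreasing budget, breaking ties with ancestors first.
>    - At a reached non-leaf $v$, set $X_v=\{i\}$ with probability $c_vp_i$, for each own element $i$. With the remaining probability, open $v$.
>    - At a reached leaf $v$, draw one of the three cases defining $R_v(c_v)$. Replace its independent sample by the rounding of Lemma 2.1 with the same marginals. Call the resulting set $X_v$.
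> 2. Independently for each $v$, set $Y_v=X_v$ with probability $1-\epsilon$, and $Y_v=\emptyset$ otherwise.
> 3. For each strict ancestor $a$ of $v$, let $\Lambda(v,a)$ be the total weight of the bundles $Y_u$ such that $u$ is below $a$ and later than $v$ in the order.
> 4. Keep $Y_v$ if $\Lambda(v,a)+B_v\le B_a$ for every strict ancestor $a$. Return the union $S$ of the kept bundles.

**Lemma 4.8 (Feasibility).** The set $S$ satisfies every budget.

*Proof.* We first check that $w(X_v)\le B_v$. This is clear at a non-leaf.

At a leaf, a pattern and its rounded completion weigh at most
$$w(L)+(1-\epsilon)r_L+\epsilon r_L=B_v .$$
The vector $\bar x$ has weight at most $(1-\epsilon)B_v$, and is supported on elements of weight at most $\epsilon B_v$. So its rounding also fits.

Now fix a group $a$. If $X_a\ne\emptyset$, nothing below $a$ is selected. Otherwise, let $v$ be the first group below $a$ with a nonempty kept bundle, if there is one. Then
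$$w(S\cap E_a)\le B_v+\Lambda(v,a)\le B_a.\qquad\square$$

The paths can select an element with higher probability than its fractional value. The next lemma shows that the weight saved on the large elements pays for this.

**Lemma 4.9 (Load).** Let $v$ be a group, and let $a$ be a strict ancestor of $v$. Condition on the choices in Step 1 at $v$ and at all earlier groups. Then
$$\mathbb E\Lambda(v,a)\le(1-\epsilon)B_a,\qquad \operatorname{Var}\Lambda(v,a)\le B_vB_a .$$

*Proof.* Let $W_u$ be the fractional weight of $z^u$. For a non-leaf $u$, let $W_u^+$ be the sum of these weights over its children. The budget constraint of $\mathcal P$ gives $W_u^+\le B_u$, so
$$W_u^+\ \le\ W_u=(1-p_u)B_u+p_uW_u^+\ \le\ B_u. \tag{8}$$

Condition on $u$ being reached. Let $\mu_u$ be the expected total weight of the $X$-bundles in its subtree. Let $\Xi_u$ be the total weight of the $Y$-bundles there, so that $\mathbb E\Xi_u=(1-\epsilon)\mu_u$. We claim that
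$$\mu_u\le W_u,\qquad \operatorname{Var}\Xi_u\le B_u\mu_u. \tag{9}$$

At a leaf, the first two cases have probabilities $c_u$ and at most $1-c_u$. Each has expected weight at most $W_u$. Since $0\le\Xi_u\le B_u$, both claims follow.

At a non-leaf, put $q=c_u(1-p_u)\le1-p_u$, and let $\mu^+$ be the sum of the children's means. By induction, $\mu^+\le W_u^+\le B_u$. Hence
$$\mu_u=qB_u+(1-q)\mu^+\le W_u .$$
To bound the variance, measure squared deviations from $(1-\epsilon)\mu^+\in[0,B_u]$. If $u$ selects an element, the squared deviation is at most $B_u^2$. If $u$ opens, its expectation is at most $B_u\mu^+$, by independence and induction. Therefore
$$\operatorname{Var}\Xi_u\le qB_u^2+(1-q)B_u\mu^+=B_u\mu_u ,$$
which proves (9).

The groups below $a$ that are later than $v$ form disjoint complete subtrees. The conditioning determines which of their roots are reached, and leaves these subtrees independent. Their roots have budgets at most $B_v$.

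By repeated use of (8), the sum of $W_u$ over these roots is at most $W_a^+\le B_a$. Summing (9) proves the lemma. $\square$

A union bound over all ancestors would depend on the height. We avoid this by grouping ancestors with similar budgets.

**Lemma 4.10 (Survival).** Condition on any outcome of Step 1 through $v$ in which $X_v\ne\emptyset$. Then $X_v$ is included in $S$ with probability at least $1-2\epsilon$.

*Proof.* Step 2 discards the bundle with probability $\epsilon$.

By Lemma 4.1(c), every strict ancestor of $v$ has budget at least $B_v/\zeta$. Put
$$\theta_j=(1+\epsilon/2)^jB_v/\zeta\qquad(j\ge0).$$
Let $a_j$ be the highest ancestor with budget in $[\theta_j,\theta_{j+1})$, if one exists.

If the test in Step 4 fails at any ancestor in this range, then
$$\Lambda(v,a_j)>(1-\zeta)\theta_j\ge(1-\epsilon/4)\theta_j .$$
By Lemma 4.9, this variable has mean at most $(1-\epsilon/2)\theta_j$ and variance at most $2B_v\theta_j$. Chebyshev's inequality bounds the probability of such a failure by
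$$\frac{32\zeta}{\epsilon^2}(1+\epsilon/2)^{-j}.$$
The sum over $j$ is at most $96\zeta/\epsilon^3\le\epsilon$. $\square$

*Proof of Theorem 1.4.* Normalize the instance, sample $z$ by Lemma 4.7, and run Algorithm 1. The output is feasible by Lemma 4.8.

Fix $z$. Step 1 differs from $R_{\rm root}(c)$ in two ways. It opens a non-leaf whenever the path would have left that group empty, which can only add elements. It also applies Lemma 2.1 at the leaves, which does not decrease the expected value, as one sees by replacing one leaf at a time. Thus
$$\mathbb E f\Big(\bigcup_vX_v\Big)\ge\Gamma_z(c).$$

Let $X_{<v}$ be the union of the bundles earlier than $v$. By submodularity,
$$f(S)\ge\sum_v\mathbf 1[X_v\subseteq S]\;f(X_v\mid X_{<v}).$$
The marginal $f(X_v\mid X_{<v})$ is determined by Step 1 through $v$. Lemma 4.10 therefore gives
$$\mathbb E f(S)\ge(1-2\epsilon)\,\mathbb E f\Big(\bigcup_vX_v\Big)\ge(1-2\epsilon)\,\Gamma_z(c).$$
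Averaging over $z$ yields $\mathbb E f(S)\ge(\rho-5\epsilon)\mathrm{OPT}$. Together with (6), this proves the theorem. $\square$

## 5 Conclusion

Nested spending caps lower the achievable ratio for monotone submodular maximization from $1-1/e$ to at most $1/2$. For separated instances, $1/2$ is also attainable at every height, with all budgets satisfied exactly.

The main remaining question is whether separation is needed. An element that uses, say, half the budget of a non-leaf group blocks only part of a subtree, and our paths do not handle such partial blocking. It is also open whether the hardness for coverage functions follows from $\mathrm P\ne\mathrm{NP}$ alone.
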